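# Limits of Primal Recovery in Over-Stabilized Column Generation for Bin Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Column generation for bin packing can be accelerated by imposing subset inequalities on the dual, although these may cut off every dual optimum. Gschwind and Irnich repair such over-stabilization with a recovery algorithm, for which they give a bound of $m$ rounds on $m$ items. We show that this bound is tight to within one round. For every sufficiently large $m$, there is an instance with distinct weights and capacity $O(m^3)$ on which every execution that starts from all subset inequalities takes at least $m-1$ rounds. With $O(\log m)$ further items, the rounded LP bound is one bin too small throughout the first $m-2$ rounds.

For weights encoded in binary, we also prove two complexity results. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time procedure converts an optimal stabilized solution into an optimal solution of the original LP, even if all subset inequalities are dual-optimal and only one is active. Deciding whether the subset inequalities preserve the LP bound is $\mathsf P^{\mathsf{NP}}$-complete.

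*Key words:* Column generation, dual inequalities, bin packing, lower bounds

## 1. Introduction

Column generation (CG) often converges faster when the dual variables are restricted by additional inequalities. Valério de Carvalho (2005) and Ben Amor *et al.* (2006) developed this technique for cutting stock and bin packing. A *dual-optimal inequality* (DOI) holds for every dual optimum. A set of inequalities is a set of *deep dual-optimal inequalities* (DDOIs) if some dual optimum satisfies all of them or, equivalently, if imposing them preserves the LP value.

Gschwind and Irnich (2014) proposed *over-stabilization*: impose inequalities that are merely likely to be DDOIs, and withdraw some of them if the resulting primal solution cannot be repaired. Their experiments needed at most two recovery iterations, while their worst-case bound is the number of items. You *et al.* (2026) use a related scheme for learned pairwise inequalities and bound its release rounds by the number of inequalities imposed. Da Silva and Schouery (2023) instead discard their possibly invalid inequalities all at once and resume CG. We know of no earlier lower bound on the number of recovery rounds, and of no complexity classification of recovery or of the DDOI property.

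We now fix the models. An instance of the *bin packing problem* (BP) has a set $I$ of $m$ items, weights $0<w_i\le L$, and capacity $L$. Rational data can be scaled to integers. We write $w(S)=\sum_{i\in S}w_i$, and likewise for other vectors, and put $W=w(I)$. The incidence vector of $S$ is $\mathbf 1_S$, and $u_i$ is the $i$th unit vector.

A *bin* is a set of weight at most $L$. For nonempty $S\subseteq I\setminus\{h\}$ with $w(S)\le w_h$, the *subset inequality* (SI) $(h\leftarrow S)$ is $\pi_h\ge\pi(S)$. We call $h$ its *head*. Let the columns of $A$ be the incidence vectors of the bins. For $H\subseteq I$, let $E$ have a column $\mathbf 1_S-u_h$ for every SI with head in $H$. The stabilized models are

$$
\tilde P(H):\ \min\{\mathbf 1^\top\lambda: A\lambda+Ey=\mathbf 1,\ \lambda,y\ge0\},\qquad
\tilde D(H):\ \max\{\pi(I):A^\top\pi\le\mathbf 1,\ E^\top\pi\le0\}.
$$

Their common value is $z(H)$. The original models are $P=\tilde P(\emptyset)$ and $D=\tilde D(\emptyset)$, with value $z_P$.

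This paper makes four contributions. First, the recovery algorithm can be forced through $m-1$ rounds, whatever optimal solutions the LP solver returns (Theorem 1). Second, almost as many rounds can be needed to restore even the rounded bound $\lceil z_P\rceil$ (Theorem 2). Third, for binary-encoded weights, recovery is NP-hard even when all SIs are DOIs (Theorem 3). Fourth, in the same encoding, deciding whether the SIs are DDOIs is $\mathsf P^{\mathsf{NP}}$-complete (Theorem 4).

SIs can fail for BP because a bin may not repeat an item. It is well known that this restriction can raise the LP bound (Nitsche *et al.*, 1999). Our constructions control the effect by passing to complements of bins. The covering LP that results also describes the cost of stability of weighted voting games, where hardness results are known (Bachrach *et al.*, 2009). Our reductions use the digit encoding of exact cover due to Karp (1972) and a completeness theorem of Krentel (1988).

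Section 2 describes the recovery algorithm and our optimality certificates. Section 3 bounds the number of rounds, Section 4 contains the complexity results, and Section 5 concludes. Proofs are in the Appendix.

## 2. The Recovery Algorithm and Optimality Certificates

We consider Algorithm 1 of Gschwind and Irnich (2014) with exact separation of SIs, so that it starts with $H=I$. A *round* has three steps.

1. Solve $\tilde P(H)$.
2. Apply exchanges that move value from $y$ to $\lambda$ while preserving feasibility and cost.
3. Stop if $y=0$. Otherwise, delete one or more active heads from $H$.

Here a head is *active* if one of its SIs has a positive variable. An *execution* is any run of this algorithm, with arbitrary choices of optimal solutions, exchanges, and active heads to delete.

Call $C\subseteq I$ a *cover* if $w(C)\ge W-L$. Thus the covers are the complements of the bins.

**Lemma 1.** *Let $T>0$, and let $\rho\in\mathbb R^I$ satisfy all SIs with heads in $H$ and $\rho(C)\ge T$ for every cover $C$. Suppose that there are coefficients $\mu_C\ge0$ on covers and $y\ge0$ on these SIs with*

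$$
\sum_C\mu_C\mathbf 1_C=\mathbf 1+Ey,\qquad \nu:=\sum_C\mu_C=\frac{\rho(I)}T>1. \tag{1}
$$

*Then $z(H)=\nu/(\nu-1)$. The vector $\rho/(\rho(I)-T)$ is optimal for $\tilde D(H)$. An optimal solution of $\tilde P(H)$ has bin variables $\lambda_{I\setminus C}=\mu_C/(\nu-1)$ and SI variables $y/(\nu-1)$.*

One may read $\mathbf 1+Ey$ as a supply of items. An SI breaks up its head to supply extra copies of smaller items, and the supply is then divided into as many covers as possible.

## 3. The Number of Recovery Rounds

### 3.1. A Forced Sequence of Heads

For large $n$, put

$$
v_i=n^2+\frac{i(i+1)}2\quad(1\le i\le n),\qquad V=\sum_{i=1}^n v_i,\qquad T=\lfloor V/3\rfloor .
$$

The instance has *regular* items $1,\dots,n$ and three further items $a,b,s$, so $m=n+3$. Its data are

$$
w_i=3v_i,\quad w_a=3T-1,\quad w_b=3T-2,\quad w_s=2,\quad L=W-3T. \tag{2}
$$

Both $a$ and $b$ become covers when $s$ is added, but there is only one $s$. The SI $(i\leftarrow\{i-1,s\})$ supplies a second one at a loss of $v_i-v_{i-1}=i$. These losses are distinct, so we expect the LP to use only the cheapest remaining head. To prove it, we need the remaining regular items to be divisible into covers without any further loss.

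**Lemma 2.** *Let $n$ be sufficiently large. Suppose that $x\in[0,1]^n$ has a common value $\xi\in[1/4,1/2]$ in all but at most two coordinates, and that $v^\top x$ is an integer. Then $x$ is a convex combination of incidence vectors of sets $R$ with $v(R)=v^\top x$.*

Let $(h_1,\dots,h_{m-2})=(a,b,2,3,\dots,n)$.

**Theorem 1.** *For every sufficiently large $m$, instance (2) has distinct integer weights and $L=O(m^3)$. There are numbers $z_1<\dots<z_{m-2}<z_P$ such that the following holds for every $H\subseteq I$.*

*(i) If $j$ is the smallest index with $h_j\in H$, then $z(H)=z_j$, and $h_j$ is the only active head in every optimal solution of $\tilde P(H)$.*

*(ii) If $H$ contains no $h_j$, then $z(H)=z_P$.*

*Consequently, every execution takes at least $m-1$ rounds.*

The theorem includes the rule used in the original experiments, which deletes all active heads at once. Aggregating equal items does not help, since the weights are distinct. Even a rule that deletes up to $d$ inactive heads in each round spends at least $(m-2)/(d+1)$ rounds below $z_P$.

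The number of different bounds in Theorem 1 is the largest possible.

**Proposition 1.** *On an instance with $m\ge2$ distinct weights, an execution encounters at most $m-1$ different values $z(H)$.*

### 3.2. Loss of a Full Bin

All LP values of instance (2) lie strictly between 1 and 2, so rounding up hides their differences. The next lemma moves a prescribed threshold to an integer.

**Lemma 3.** *Let an integer BP instance, an integer $F\ge1$, and an integer multiple $\theta$ of $3^{1-F}$ be given. By rescaling and adding $O(F)$ items, one obtains an integer instance of capacity $2^{O(F)}L$, an integer $N$, and $0<\varepsilon<1/10$ with the following properties.*

*(i) The old items are heads of no new SIs.*

*(ii) Suppose that $z(H)\le2$ and that $\pi\ge0$ is optimal for $\tilde D(H)$ in the old instance. For every new head set $H'$ with $H'\cap I=H$, the new LP value is $N+\varepsilon(z(H)-\theta)$, and some dual optimum equals $\varepsilon\pi$ on $I$.*

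**Theorem 2.** *For every sufficiently large $m$, there is a BP instance with $m+O(\log m)$ items and integer data of magnitude $m^{O(1)}$ on which, in every execution, each of the first $m-2$ rounds has*

$$\lceil z(H)\rceil=\lceil z_P\rceil-1 .$$

### 3.3. Deleting Single Inequalities

The algorithm discards all SIs of an active head. One might prefer to discard only the SIs with positive variables, so as to retain more stabilization. This can be exponentially slower.

**Proposition 2.** *For every $m\ge3$, there is an instance with $L=O(m^2)$ on which this variant, started with all SIs and using basic optimal solutions in Step 1, takes at least $2^{m-1}/m-1$ rounds.*

## 4. Complexity of Recovery and of Recognizing DDOIs

Proposition 1(v) of Gschwind and Irnich (2014) says that, for DDOIs, every stabilized primal solution can be replaced by a solution of $P$ of no greater cost. Constructive replacements are known for cutting stock (Valério de Carvalho, 2005) and for BP with $|S|=1$ (Gschwind and Irnich, 2014, Proposition 4). We show that one SI with $|S|=2$ already makes the task hard. In this section, weights are encoded in binary and primal solutions are lists of their nonzero variables.

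**Theorem 3.** *Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm computes an optimal solution of $P$ from a BP instance and optimal solutions of $\tilde P(I)$ and $\tilde D(I)$. This holds even under all of the following promises:*

*(i) every SI is a DOI;*

*(ii) the given dual solution is the unique optimum of $D$;*

*(iii) the given primal solution has exactly one positive SI variable, and this SI has $|S|=2$.*

*Moreover, deciding whether one given SI with $|S|=2$ is a DDOI is NP-hard.*

For the whole family of SIs, we determine the complexity exactly. Recall that $\mathsf P^{\mathsf{NP}}$ is the class of problems decidable in polynomial time with an NP oracle.

**Theorem 4.** *Deciding whether the SIs of a BP instance form a set of DDOIs is $\mathsf P^{\mathsf{NP}}$-complete under polynomial-time many-one reductions.*

Hence, unless $\mathsf{NP}=\mathsf{coNP}$, neither the DDOI property nor its failure always has a certificate of polynomial size that can be checked in polynomial time. Efficiently checkable sufficient conditions, such as those in Theorem 2 of Gschwind and Irnich (2014), then cannot be extended to an efficiently checkable characterization.

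Both theorems need large weights. Dynamic programming separates all constraints of $\tilde D(H)$, so the ellipsoid method solves these LPs in time polynomial in $m$ and $L$ (Grötschel *et al.*, 1988).

## 5. Conclusions

The linear bound on the number of recovery rounds cannot be improved by more than one round, and almost all rounds can be necessary to recover the rounded bound. Deleting all SIs of an active head is nevertheless justified, since deleting only the active SIs can take exponentially many rounds. Deleting every SI at once needs just two rounds, but by Theorem 3 the second round cannot in general be replaced by a polynomial-time conversion unless $\mathsf P=\mathsf{NP}$.

These results concern constructed instances and count rounds rather than pricing calls. They show that the fast recovery observed on benchmarks must come from properties of those instances. Proving a small bound on the number of rounds for random weights remains open.

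## Appendix

### A. Proofs for Sections 2 and 3

**Proof of Lemma 1.** By (1),

$$A\lambda=\frac{\nu\mathbf 1-(\mathbf 1+Ey)}{\nu-1}=\mathbf 1-\frac{Ey}{\nu-1},$$

so the primal solution is feasible. Every bin $B$ is the complement of a cover and thus has $\rho(B)\le\rho(I)-T$. Hence the dual solution is feasible. Both have value $\nu/(\nu-1)$. □

**Proof of Lemma 2.** Note that $n^2<v_i\le2n^2$. For $0<\alpha<\beta$, a quadruple $\{i,i+\alpha,i+\beta,i+\alpha+\beta\}$ satisfies

$$(v_i+v_{i+\alpha+\beta})-(v_{i+\alpha}+v_{i+\beta})=\alpha\beta .$$

Thus its *outer* pair exceeds its *inner* pair in value by $\alpha\beta$. We use such exchanges to correct a rounding error one binary digit at a time.

*Choosing quadruples.* Put $p=\lfloor\frac32\log_2n\rfloor$ and $M=\lceil n^{2/3}\rceil$. Let $(\alpha_0,\beta_0)=(1,3)$. For $1\le j\le p$, let $\alpha_j=2^{\lfloor(j-1)/2\rfloor}$ and $\beta_j=2^j/\alpha_j$. Then $\alpha_j<\beta_j=O(n^{3/4})$, the product $d_j=\alpha_j\beta_j$ is an odd multiple of $2^j$, and $d_p=2^p$.

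A *kit* consists of $M$ quadruples with parameters $(\alpha_j,\beta_j)$ for each $j=0,\dots,p$, all disjoint. We can choose greedily two disjoint kits that avoid the exceptional coordinates of $x$. Indeed, they use only $o(n)$ indices, and each unavailable index excludes at most four of the $n-o(n)$ starting points of the next quadruple.

*Reduction to coordinates $1/2$.* Let $\delta$ equal $1/2-\xi$ on the first kit, $\xi-1/2$ on the second, zero on the exceptional coordinates, and a common value $\kappa$ elsewhere. Choose $\kappa$ so that $v^\top\delta=0$. Then $\kappa=o(1)$ uniformly in $x$, so $x\pm\delta\in[0,1]^n$.

Each of these two vectors equals $1/2$ on a whole kit, and their mean is $x$. It therefore suffices to decompose a vector $x'\in[0,1]^n$ that equals $1/2$ on a kit and has $v^\top x'\in\mathbb Z$. We construct a random set $R$ with mean $x'$ that always satisfies $v(R)=v^\top x'$.

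*Items outside the kit.* Every vertex of the intersection of a unit cube with a hyperplane has at most one fractional coordinate. Write the part of $x'$ outside the kit as the mean of a random such vertex of the same $v$-value, and round its fractional coordinate without bias. This gives a random set $R_0$ with the required marginals. Its deviation $Z=v(R_0)-\mathbb E\,v(R_0)$ satisfies $|Z|\le2n^2$.

*Items in the kit.* For each $j$, we add the outer pairs of $c_j$ uniformly chosen quadruples of group $j$, and the inner pairs of the others. The resulting set satisfies

$$v(R)-v^\top x'=Z+\sum_{j=0}^pd_j(c_j-M/2)=Z_0+\sum_{j=0}^pd_jc_j, \tag{3}$$

where $Z_0$ is an integer determined by $R_0$.

For $j=0,\dots,p-1$ in turn, require $Z_0+\sum_{l\le j}d_lc_l\equiv0\pmod{2^{j+1}}$. Given the previous choices, this only prescribes the parity of $c_j$. Choose $c_j$ from two consecutive integers of that parity enclosing $M/2$, with conditional mean $M/2$.

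There is then an integer $c_p$ that makes (3) zero. It satisfies $|c_p-M/2|=O(\sqrt n)$, so all $c_j$ lie in $[0,M]$ for large $n$. Taking expectations in (3) gives $\mathbb E\,c_p=M/2$. Thus every item of the kit is selected with probability $1/2$. □

**Proof of Theorem 1.** The claims about the data follow from (2) and $V=\Theta(n^3)$. The covers are the sets of weight at least $3T$.

*Dual certificates.* For $0<\sigma\le v_1$, define

$$\rho_i=v_i,\qquad \rho_s=\sigma,\qquad \rho_a=\rho_b=T-\sigma .$$

Then $\rho(I)=V+2T-\sigma$. For large $n$, every coordinate of $\rho$ is at least $\sigma$.

A cover containing $a$ or $b$ contains a second item and so has $\rho$-value at least $T$. In any other cover, the regular part $R$ satisfies $3v(R)+2\ge3T$, which gives $v(R)\ge T$. Thus $\rho(C)\ge T$ for all covers.

Next consider the slack $\rho_h-\rho(S)$ of an SI.

- *Head $a$.* If $b\in S$, then $S=\{b\}$ and the slack is zero. Otherwise the regular part of $S$ has value at most $T-1$, and the slack is at least $1-2\sigma$.
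- *Head $b$.* If $s\notin S$, then $v(S)\le T-1$, and the slack is at least $1-\sigma$. If $s\in S$, the regular part has value at most $T-2$, and the slack is at least $2-2\sigma$.
- *Head $i\ge2$.* Since $v_n<2v_1$, the set $S$ contains at most one regular item, whose index is less than $i$. The slack is at least $i-\sigma$.
- *Head $1$.* The only SI has $S=\{s\}$ and slack $v_1-\sigma$.
- *Head $s$.* There is no SI.

Assign the thresholds $1/2,1,2,3,\dots,n$ to the heads $a,b,2,3,\dots,n$. Given $H$, let $\sigma$ be the threshold of its first head in this list, or $v_1$ if it has none. Then $\rho$ satisfies all SIs with heads in $H$. If there is a first head, all SIs of the other heads in $H$ have strictly positive slack.

*Primal certificates.* Lemma 2 provides a random set $R$ of regular items with $v(R)=T-1$ and all marginals equal to $(T-1)/V$. Choose $y$ and some covers according to the table. In its first two rows, $y$ is distributed according to the law of $R$.

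| First head | $\sigma$ | SI variables $y$ | Covers used | Remaining regular supply $q$ |
|---|---|---|---|---|
| $a$ | $1/2$ | total $1/2$ on $(a\leftarrow R\cup\{s\})$ | $\frac12\{a,s\}+\{b,s\}$ | $(1+\frac{T-1}{2V})\mathbf 1$ |
| $b$ | $1$ | total $1$ on $(b\leftarrow R)$ | $\{a,s\}$ | $(1+\frac{T-1}{V})\mathbf 1$ |
| $i\ge2$ | $i$ | $1$ on $(i\leftarrow\{i-1,s\})$ | $\{a,s\}+\{b,s\}$ | $\mathbf 1+u_{i-1}-u_i$ |
| none | $v_1$ | $0$ | $\{a,s\}+\{b,1\}$ | $\mathbf 1-u_1$ |

In each row, the listed covers use exactly the supply of $a$, $b$, and $s$ in $\mathbf 1+Ey$. The vector $x=Tq/(v^\top q)$ has a common value $1/3+o(1)$ in all but at most two coordinates, and these are $0$ or $2/3+o(1)$.

By Lemma 2, $q$ is a nonnegative combination of regular sets of value $T$, with total coefficient $v^\top q/T$. These sets are covers. Including the listed covers, the total coefficient in every row is

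$$\nu=2+\frac{V-\sigma}{T}=\frac{\rho(I)}T .$$

Lemma 1 now gives

$$z(H)=1+\frac{T}{V+T-\sigma}, \tag{4}$$

and a positive multiple of $\rho$ is dual optimal.

*Conclusion.* Expression (4) is strictly increasing in $\sigma$, and $\sigma=v_1$ gives $z_P$. This proves all statements about values. In case (i), complementary slackness excludes every active head except $h_j$. Some head must be active because $z(H)<z_P$.

Step 2 preserves optimality, so round $j$ deletes exactly $h_j$ for $j=1,\dots,m-2$. At least one more round follows. □

**Proof of Proposition 1.** Let 1 and 2 be the two lightest items, with $w_1<w_2$. The only SI with either as its head is $(2\leftarrow\{1\})$.

Take an optimum $\pi$ of $\tilde D(H\setminus\{1,2\})$. If $\pi_1>\pi_2$, interchange these two coordinates. The value of a set can increase only if it contains 2 but not 1. Its new value is then the old value of the lighter set with 2 replaced by 1. Hence all constraints remain satisfied, and $(2\leftarrow\{1\})$ holds too.

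Thus $z(H)=z(H\setminus\{1,2\})$. The set $H\setminus\{1,2\}$ can shrink at most $m-2$ times. □

**Proof of Lemma 3.** Define

$$g_i=\frac{1-(-1/2)^i}{3},\qquad f_i=\frac{1-(-1/3)^i}{4}\qquad(i\ge0).$$

Then $g_0=f_0=0$, $f_1=1/3$, and for $i\ge1$,

$$2g_i+g_{i-1}=1,\qquad 3f_i+f_{i-1}=1. \tag{5}$$

For $i\ge1$, the reduced denominators of $g_i$ and $f_i$ are $2^i$ and $3^i$. Moreover, $g_i\in[1/4,1/2]$ and $f_i\in[2/9,1/3]$.

*Construction.* Put $\ell=2F+2$, $k=5\ell$, and $\varepsilon=2^{-k}/3$. Since $k$ is even, $g_k=1/3-\varepsilon$. Give the new instance capacity 1 and multiply the old weights by $\varepsilon/L$. Add 7 or 8 copies of each of $g_1,\dots,g_k$, and 7, 8, or 9 copies of each of $f_1,\dots,f_F$. Let $G$ be the total added weight.

By the statement on denominators, different choices of the $g$-multiplicities give different totals modulo 1. They therefore give all residues in $2^{-k}\mathbb Z/\mathbb Z$. Likewise, the $f$-multiplicities give all residues in $3^{-F}\mathbb Z/\mathbb Z$. Since $\varepsilon\theta$ is a multiple of $2^{-k}3^{-F}$, we can arrange that $N=G+\varepsilon\theta$ is an integer.

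Multiplication by $2^k3^FL$ makes all data integral. Every added item is heavier than every old item, which proves (i).

*Primal solution.* Take an optimal solution of the old $\tilde P(H)$ and keep its SI variables. Add items of weights $g_k,f_1,f_1$ to each of its bins. This uses at most 2 units of type $g_k$ and at most 4 units of type $f_1$.

For $i=k,\dots,1$, use the remaining supply of type $g_i$ in bins $(g_i,g_i,g_{i-1})$. For $i=F,\dots,1$, do the same with bins $(f_i,f_i,f_i,f_{i-1})$. Entries of weight zero are omitted. The coefficients of these bins are at most 4 and 3, respectively. Hence at most 7 units of any type have been used when its turn comes, and all coefficients are nonnegative.

Averaging over the copies of each type covers every item exactly once. The added items weigh $1-\varepsilon$ in each extended old bin and 1 in every other bin. The total cost is therefore $G+\varepsilon z(H)$.

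*Dual solution.* Price each added item at its weight and the old items at $\varepsilon\pi$. The objective value is again $G+\varepsilon z(H)=N+\varepsilon(z(H)-\theta)$. The SIs with old heads hold by (i).

Consider a bin, or an SI with an added head $h$. Let $B$ be the set of added items in the bin or in $S$, and let $r=1-w(B)$ or $r=w_h-w(B)$ be the room left for old items. We claim that

$$r\in\{0,\varepsilon\}\quad\text{or}\quad r\ge2\varepsilon. \tag{6}$$

This implies feasibility. No old item fits into room 0. A set that fits into room $\varepsilon$ is an old bin and has price at most $\varepsilon$. Every set of old items has price at most $\varepsilon z(H)\le2\varepsilon$.

At most four added items occur in the expression for $r$. Hence $3r$ is the sum of a number $\gamma\in3^{1-F}\mathbb Z$ and at most four terms $\pm2^{-i}$ with $1\le i\le k$. If $\gamma$ is an integer, then $r$ is a multiple of $\varepsilon$, and (6) holds.

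Otherwise, choose $j\in\{0,\dots,4\}$ such that none of these exponents lies in $(j\ell,(j+1)\ell]$. The sum of $\gamma$ and the terms with $i\le j\ell$ is nonzero, because $\gamma$ is not a dyadic rational. Its absolute value is thus at least

$$3^{1-F}2^{-j\ell}\ge16\cdot2^{-(j+1)\ell}.$$

The remaining terms have total absolute value at most $4\cdot2^{-(j+1)\ell}$. Since $r\ge0$, we obtain $3r\ge12\cdot2^{-k}$, which proves (6). □

**Proof of Theorem 2.** In instance (2), formula (4) gives $1<z(H)<2$ and $z_P-z_{m-2}=\Theta(1/m)$. For some $F=O(\log m)$, the interval $[z_{m-2},z_P)$ therefore contains a multiple $\theta$ of $3^{1-F}$. Apply Lemma 3, using the nonnegative dual optima from Theorem 1.

The new unstabilized value lies in $(N,N+1)$. As long as some $h_j$ remains, the new stabilized value lies in $(N-1,N]$. In that case, the extended dual optimum has positive slack on all SIs of all remaining old heads except the first $h_j$. So each round deletes at most one of $h_1,\dots,h_{m-2}$, whatever happens to the added heads. □

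**Proof of Proposition 2.** Take $w_i=i$ for $i<m$, $w_m=m(m-1)/2$, and $L=W-1$. The bins are the proper subsets of $I$. Giving each bin $I\setminus\{i\}$ the value $1/(m-1)$ is optimal, and complementary slackness shows that $\pi=\mathbf 1/(m-1)$ is the unique dual optimum.

Each of the $2^{m-1}-m$ SIs with head $m$ and $|S|\ge2$ cuts off this optimum. All of them must be deleted before an optimal solution can have $y=0$. A basic solution has at most $m$ positive variables, and Step 2 only decreases SI variables. Hence each round deletes at most $m$ SIs. □

### B. Proofs for Section 4

Both theorems use one construction. Its input is a finite nonempty set $\mathcal A$ of positive integers and two positive integers $t_1,t_2$. Put $t_0=t_1+t_2$. For a large even integer $k$, let $\varepsilon=2^{-k}/3$, and let $g_i$ be as in (5).

Write each $a\in\mathcal A\cup\{t_0\}$ in base $-2$ and delete its nonzero digits one at a time. This gives integers $a=r_0,r_1,\dots,r_\ell=0$ that do not depend on $k$. Once $k$ exceeds all exponents that occur, we have $\ell\le k$, and there are indices $1\le i_j\le k$ with

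$$\varepsilon(r_{j-1}-r_j)=\varepsilon(-2)^{k-i_j}=\tfrac13-g_{i_j}.$$

We define *templates*, which are lists of item types of total weight 1. The first entry of each template introduces a new type. Different types may have equal weights.

1. Take $(\frac13,\frac13,\frac13)$, $(\frac15,\frac15,\frac15,\frac15,\frac15)$, and $(g_i,g_i,g_{i-1})$ for $i=1,\dots,k$, omitting $g_0$.
2. For each $a\in\mathcal A\cup\{t_0\}$ and for $j=\ell,\dots,1$, take
$$(\tfrac13+\varepsilon r_{j-1},\ \tfrac13-\varepsilon r_j,\ g_{i_j})\quad\text{and}\quad(\tfrac13-\varepsilon r_{j-1},\ \tfrac13+\varepsilon r_{j-1},\ \tfrac13).$$
Here $\frac13-\varepsilon r_\ell$ is the type $\frac13$. Finish this chain with $(\varepsilon a,\frac13-\varepsilon a,\frac13,\frac13)$.
3. Take $(\frac45-\varepsilon t_0,\ \varepsilon t_0,\ \frac15)$.

Call the items of types $\varepsilon a$ *small*, those of type $\frac15$ *fifths*, and those of type $\frac45-\varepsilon t_0$ *gates*.

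Let $K=(|\mathcal A|+1)(6k+7)+1$. The instance consists of $K$ disjoint copies of every template and one more item $h^*$ of weight $\frac15+\varepsilon t_1$. Its capacity is $L=W-1$, so the covers are the sets of weight at least 1.

**Lemma 4.** *For a suitable $k$, this is a BP instance computable in polynomial time, and the following holds for every $S\subseteq I\setminus\{h^*\}$.*

*(i) If $|S|\le|\mathcal A|+1$, each of the vectors $\mathbf 1-u_{h^*}\pm\mathbf 1_S$ is a nonnegative combination of covers that realize templates. Every template has positive total coefficient, and the combination is computable in polynomial time.*

*(ii) If $\frac15\le w(S)\le w_{h^*}$, then $S$ consists of one fifth and small items of total weight $\varepsilon t$, where $t\le t_1$. In this case $w_{h^*}-w(S)=\varepsilon(t_1-t)$.*

*(iii) If $1\le w(S)+w_{h^*}<1+\varepsilon t_1$, then $S$ consists of one gate and small items of total weight $\varepsilon t$, where $t_2\le t<t_0$. In this case $w(S)+w_{h^*}=1+\varepsilon(t-t_2)$.*

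*In (ii) and (iii), $t$ is a sum of elements of $\mathcal A$, possibly with repetitions.*

**Proof.** (i) The matrix of templates against types is square and triangular with nonzero diagonal. Thus the unit vector of each type is a linear combination of templates. Call the sum of the absolute coefficients its *cost*.

The types in group 1 have cost at most 1. For $g_i$ this follows by induction, since its cost is at most half of one plus the cost of $g_{i-1}$. Every later template contains its new type once, its predecessor in the chain once, and at most two further entries from group 1. Each step therefore adds at most 3 to the cost. A chain has at most $2k+2$ steps, so every cost is at most $6k+7$.

It follows that the type totals of $q=\mathbf 1-u_{h^*}\pm\mathbf 1_S$ are a combination of templates in which every coefficient is at least $K-|S|(6k+7)\ge1$.

It remains to choose individual items. Each type $\tau$ has total supply $q(\tau)\ge10$, and each item has supply at most 2. If a template needs $c\le5$ items of type $\tau$, the numbers $cq_i/q(\tau)$ for the items of that type lie in $[0,1]$ and sum to $c$. They are therefore the marginals of a random $c$-subset. Choosing items in this way reproduces $q$. Only sets of at most five items occur, so a linear program of polynomial size finds the combination.

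(ii) and (iii) Define *nominal* weights by dropping the displayed multiples of $\varepsilon$, leaving the $g_i$ unchanged. Let $\delta$ be the sum over all items, including $h^*$, of the absolute differences between actual and nominal weights.

The set $\Gamma=\{g_i:i\ge0\}\cup\{1/3\}$ is compact, and so is the set of sums of four of its elements. No such sum has a denominator divisible by 5. Hence these sums have distance at least some absolute constant $\eta\in(0,1/5)$ from $\{\frac15,\frac25,\frac35,\frac45\}$.

The number of items is polynomial in $k$ and the input length, whereas $\varepsilon$ decreases exponentially in $k$. A polynomially bounded $k$ therefore gives $\delta<\eta$. In particular, all weights lie in $(0,1)$, while $L>1$.

In (ii) and (iii), the nominal weight of $S$ is within $\delta$ of $\frac15$ and $\frac45$, respectively. It equals a multiple of $\frac15$ plus a sum of at most four nonzero elements of $\Gamma$. A nonempty such sum would be at least $\frac14$ and within $\delta$ of one of $\frac15,\dots,\frac45$, which is impossible.

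Thus $S$ contains only fifths, gates, and small items, and its nominal weight is exactly $\frac15$ or $\frac45$. In (iii) we have $w(S)<\frac45$, which excludes four fifths. The stated formulas follow, and $t<t_0$ excludes the small type $\varepsilon t_0$. □

**Encoding formulas.** Given a formula in conjunctive normal form (CNF), let $U$ consist of its variables, clauses, and literal occurrences. For each variable and truth value, form the set containing that variable and all occurrences falsified by that value. For each occurrence $o$ in a clause $c$, form the sets $\{o\}$ and $\{o,c\}$. Every partition of $U$ into such sets selects a satisfying assignment, and every satisfying assignment arises in this way.

We use one or two disjoint copies of this system. Number all their elements $0,\dots,d-1$, put $B=d+1$, and define

$$\operatorname{code}(R)=\sum_{e\in R}(B^d+B^e).$$

Suppose that a sum of codes, with repetitions allowed, equals $\operatorname{code}(U')$ for one of the copies $U'$. Since $\operatorname{code}(U')<(|U'|+1)B^d$, the sets have total size at most $|U'|<B$. No carries occur in base $B$, so the sets partition $U'$.

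**Proof of Theorem 3.** Use one copy of the encoding of a CNF formula. Put $t_2=\operatorname{code}(U)$ and $t_1=t_2+1$. Let $\mathcal A$ consist of $t_1$ and the codes of all sets of the system.

Let $S$ consist of one fifth and one small item of weight $\varepsilon t_1$. Then $w(S)=w_{h^*}$. Set $y=1$ on $(h^*\leftarrow S)$. By Lemma 4(i), the supply $\mathbf 1+Ey$ divides into covers of weight exactly 1, with total coefficient $W$.

Lemma 1 with $\rho=w$ and $T=1$ now gives, in polynomial time, an optimal solution of $\tilde P(I)$ of value $W/L$ and the dual optimum $w/L$. The primal solution uses only this SI, as promised in (iii).

Suppose that the formula is satisfiable. Then $h^*$, a gate, and the small items of a partition of $U$ form a cover $C^*$ of weight 1. Use it once and divide the other items by Lemma 4(i). Lemma 1 gives $z_P=W/L$.

Average this solution of $P$ over all permutations of items within types. The result is positive on the complement of $C^*$ and on the complement of every realization of every template. By complementary slackness, every optimum $\pi$ of $D$ gives each of these covers the value $z_P-1=1/L$.

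Exchanging two items of the same type shows that $\pi$ is constant on types. Triangularity then gives $\pi=w/L$ on all types, and $C^*$ gives the same at $h^*$. This unique optimum satisfies every SI, so promises (i) and (ii) hold.

Conversely, consider any feasible solution of $P$ of value $W/L$. All bins that it uses are exactly full. Since $W/L>1$ and $h^*$ is covered exactly once, one of these bins omits $h^*$. Its complement has weight 1 and contains $h^*$. By Lemma 4(iii), it yields a sum of elements of $\mathcal A$ equal to $t_2$. This sum cannot use $t_1$, so it yields a satisfying assignment.

A polynomial-time recovery algorithm would thus find a satisfying assignment whenever one exists. Running it up to its time bound and checking the output would decide satisfiability.

Finally, the LP with the single SI $(h^*\leftarrow S)$ always has value $W/L$. This SI is therefore a DDOI exactly when the formula is satisfiable. □

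**Proof of Theorem 4.** *Membership.* The matrix of $\tilde P(H)$ has entries in $\{0,\pm1\}$, and there is an optimal basic solution. Hence $z(H)\in[0,m]$ is a fraction with denominator at most $m!$. The question whether $z(H)\le t$ is in NP, with a basic solution as certificate. Binary search with an NP oracle therefore decides whether $z(I)=z(\emptyset)$.

*Hardness.* We use the following standard form of Krentel's (1988) theorem. Given a satisfiable CNF formula with ordered variables and an index $n$, it is $\mathsf P^{\mathsf{NP}}$-complete under many-one reductions to decide whether $x_n=0$ in the lexicographically first satisfying assignment.

Take two copies $U_1,U_2$ of the encoding, with $d$ elements in total. Put $Q=(d+1)2^n$ and $t_i=Q\operatorname{code}(U_i)$ for $i=1,2$. Let $\mathcal A$ contain the number $Q\operatorname{code}(R)$ for each set $R$ of the two systems, with these corrections:

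- In copy 1, subtract $2^{n-j}$ from the number for $x_j=1$, for each $j<n$.
- In copy 2, add $2^{n-j}$ to the number for $x_j=1$, for each $j\le n$.

Every element of $\mathcal A$ is at least $QB^d$. A sum of elements at distance less than $2^n$ from $t_i$ thus has at most $d$ terms, and its corrections total at most $d2^n$ in absolute value. By the choice of $Q$, its codes sum to $\operatorname{code}(U_i)$, so its sets partition $U_i$.

Let $\sigma^-$ be the least nonnegative value of $t_1-t$, and $\sigma^+$ the least nonnegative value of $t-t_2$, over all sums $t$ of elements of $\mathcal A$. We obtain

$$\sigma^-=\min_x\sum_{j<n}2^{n-j}x_j,\qquad \sigma^+=\min_x\sum_{j\le n}2^{n-j}x_j,$$

where $x$ ranges over the satisfying assignments. The lexicographically first assignment attains both minima, and the corresponding sums have no repeated terms. Hence $\sigma^+-\sigma^-$ is its $n$th bit. Also, $0\le\sigma^-\le\sigma^+<t_1$.

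For $\sigma\ge0$, put $\rho^\sigma=w-\varepsilon\sigma u_{h^*}$. By Lemma 4(iii), every cover has $\rho^\sigma$-value at least 1 if $\sigma\le\sigma^+$. The SIs with heads other than $h^*$ always hold. By Lemma 4(ii), those with head $h^*$ hold if $\sigma\le\sigma^-$.

For $P$, use once a cover of weight $1+\varepsilon\sigma^+$ consisting of $h^*$, a gate, and small items. Divide the other items by Lemma 4(i). The total coefficient is $W-\varepsilon\sigma^+=\rho^{\sigma^+}(I)$.

For $\tilde P(I)$, set $y=1$ on an SI that replaces $h^*$ by a fifth and small items, together of weight $w_{h^*}-\varepsilon\sigma^-$. Divide the resulting supply by Lemma 4(i). The total coefficient is $W-\varepsilon\sigma^-=\rho^{\sigma^-}(I)$.

Lemma 1 with $T=1$ yields

$$z_P=1+\frac1{L-\varepsilon\sigma^+},\qquad z(I)=1+\frac1{L-\varepsilon\sigma^-}.$$

The SIs are therefore DDOIs if and only if $\sigma^+=\sigma^-$, that is, if and only if the $n$th bit is zero. □
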